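\documentclass[10pt]{amsart}
\usepackage[a4paper,total={14.5cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KR}{\mathcal{KR}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\bKR}{\overline{\mathcal{KR}}}
\newcommand{\bAW}{\overline{\mathcal{AW}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Knothe--Rosenblatt distance over long time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed number of time steps, the Knothe--Rosenblatt distance and the adapted Wasserstein distance induce the same topology, as shown by Beiglb\"ock, Pammer and Posch. We determine how much of this holds uniformly in the horizon when distances are measured per time step. One law is arbitrary. The other is a fixed Markov chain on $[0,1]$ whose transition density is positive, $C^2$ and satisfies a non-degeneracy condition.

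For every $p\ge1$ we find the optimal modulus of continuity up to constants. It is linear, linear up to a power of a logarithm, H\"older, or logarithmic, or there is no modulus at all. The Lyapunov exponent and the moment Lyapunov function of the quantile maps decide which case occurs. We also give an explicit curve of analytic Markov chains on which the long-run adapted Wasserstein distance induces the usual topology and the long-run Knothe--Rosenblatt distance induces the discrete topology.

\medskip
\noindent{\it keywords: Knothe--Rosenblatt coupling, adapted Wasserstein distance, Markov chains, Lyapunov exponents}
\end{abstract}
\maketitle

\section{Introduction}

Let $p\in[1,\infty)$ and $I=[0,1]$. For $\mu\in\mathcal P_p(\R^N)$, the \emph{quantile process} $Q^\mu$ is obtained by inserting independent uniform variables $U_1,\dots,U_N$ into the successive conditional quantile functions of $\mu$. The Knothe--Rosenblatt distance and the adapted Wasserstein distance are given by
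\[
\KR_p^p(\mu,\nu)=\sum_{k=1}^N\E|Q_k^\mu-Q_k^\nu|^p,\qquad
\AW_p^p(\mu,\nu)=\min_\pi\sum_{k=1}^N\int|x_k-y_k|^p\,d\pi .
\]
The minimum is over \emph{bicausal} couplings: given the joint past, $x_k$ and $y_k$ must have the conditional laws that $\mu$ and $\nu$ prescribe given their own pasts. Always $\AW_p\le\KR_p$. The distances per time step are
\[
\bKR_p=N^{-1/p}\KR_p,\qquad \bAW_p=N^{-1/p}\AW_p .
\]

Beiglb\"ock, Pammer and Posch prove that $\KR_p$ and $\AW_p$ induce the same topology \cite[Theorem 1.4]{BPP}, and that $\KR_p\le C\AW_p$ on laws with uniformly Lipschitz kernels \cite[Theorem 3.1]{BPP}. In both results $N$ is fixed. We ask how far they can be made uniform in $N$, and answer this question for smooth non-degenerate Markov chains.

\subsection{Quantile maps of a Markov chain}

Let $q\in C^2(I^2)$ be a strictly positive transition density and $\rho$ its stationary density. Let $\mu$ be the law of the chain $(X_k)_{k\ge1}$ started at a point $X_0=x_0$, and $\mu_N$ the law of its first $N$ steps. Put $F(x,y)=\int_0^yq(x,z)\,dz$ and define the \emph{quantile maps} $f_u\colon I\to I$ by $F(x,f_u(x))=u$. The quantile process of $\mu_N$ solves $X_k=f_{U_k}(X_{k-1})$.

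\begin{definition}
We call $q$ \emph{non-degenerate} if there are $\gamma\in(0,1]$ and $C<\infty$ with
\begin{equation}\label{nd}\tag{nd}
\int_0^1|f_u(x)-f_u(y)|^{-\gamma}\,du\le C|x-y|^{-\gamma}\qquad\text{for all }x\ne y .
\end{equation}
\end{definition}

For real analytic $q$ this holds whenever $x\mapsto q(x,\cdot)$ is injective with nowhere vanishing derivative (Lemma~\ref{analytic}). The maps $f_u$ may have critical points.

The \emph{Lyapunov exponent} of the quantile maps is
\[
\chi=\int_I\int_0^1\log|f_u'(x)|\,du\,\rho(x)\,dx .
\]
For $s>0$ let $r(s)$ be the spectral radius on $C(I)$ of
\[
L_sg(x)=\int_0^1|f_u'(x)|^sg(f_u(x))\,du=\int_I|\partial_xF(x,y)|^s\,q(x,y)^{1-s}g(y)\,dy .
\]
The function $\log r$ is known as the moment Lyapunov function. Set
\[
\kappa=\sup\big(\{0\}\cup\{s>0:r(s)<1\}\big)\in[0,\infty].
\]
Under \eqref{nd}, $\kappa>0$ if and only if $\chi<0$ (Lemma~\ref{spectral}).

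\subsection{The horizon-free modulus of continuity}

The best comparison at $\mu$ that is valid for all horizons is
\[
\Omega_p(\delta)=\sup\big\{\bKR_p(\mu_N,\nu):\ N\in\N,\ \nu\in\mathcal P_p(\R^N),\ \bAW_p(\mu_N,\nu)\le\delta\big\}.
\]
No regularity or Markov property is required of $\nu$. Our main result is the following.

\begin{theorem}\label{main}
Let $q$ be positive, $C^2$ and non-degenerate, and let $p\in[1,\infty)$. As $\delta\to0$, with constants depending only on $q$ and $p$,
\[
\Omega_p(\delta)\asymp
\begin{cases}
\delta&\text{if }\kappa>p,\\
\delta\,(\log\frac1\delta)^{1/\min(p,2)}&\text{if }\kappa=p,\\
\delta^{\kappa/p}&\text{if }0<\kappa<p,\\
(\log\frac1\delta)^{-1/p}&\text{if }\chi=0,\\
1&\text{if }\chi>0.
\end{cases}
\]
\end{theorem}

Thus, at such a chain, the topological equivalence of \cite{BPP} is uniform in the horizon exactly when $\chi\le0$. The same holds for its reformulation as a Skorokhod representation by quantile processes \cite[Corollary 1.6]{BPP}.

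\subsection{The constant in the Lipschitz comparison}

The proof of \cite[Theorem 3.1]{BPP} uses the Lipschitz property of only one of the two laws. It therefore shows that
\[
C_N=\sup_{\nu\ne\mu_N}\frac{\KR_p(\mu_N,\nu)}{\AW_p(\mu_N,\nu)}
\]
is finite, with a bound that is exponential in $N$.

\begin{proposition}\label{constant}
Under the assumptions of Theorem~\ref{main}, $\sup_NC_N<\infty$ if and only if $r(p)<1$. If $r(p)>1$, then $C_N\asymp r(p)^{N/p}$.
\end{proposition}

\subsection{Smooth perturbations and the induced topology}

The laws $\nu$ that we construct for Theorem~\ref{main} need not be smooth or Markov. For $p=1$ the worst order is also attained along every smooth direction that preserves the stationary density. For laws on $I^\N$, define $\bKR_p$ and $\bAW_p$ as the upper limits of the per-step distances between the first $N$ coordinates. These are pseudometrics.

\begin{theorem}\label{smooth}
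Let $q$ be as in Theorem~\ref{main}. Let $b\in C^2(I^2)$, $b\not\equiv0$, satisfy $\int b(x,y)\,dy=0$ for all $x$ and $\int b(x,y)\rho(x)\,dx=0$ for all $y$. Let $\mu^\theta$ be the law of the chain with density $q+\theta b$, started at $x_0$. As $\theta\to0$,
\[
\bAW_1(\mu,\mu^\theta)\asymp|\theta|,\qquad \bKR_1(\mu,\mu^\theta)\asymp\Omega_1(|\theta|),
\]
with constants depending only on $q$ and $b$.
\end{theorem}

All five regimes occur for analytic transition densities that are uniformly as close to $1$ as we like.

\begin{corollary}\label{discrete}
Fix $\theta_1\in(0,\frac12)$ and let the integer $m$ be sufficiently large, depending on $\theta_1$. Consider the chains started at $x_0$ with densities
\[
q_\theta(x,y)=1+\theta\big[\cos(2\pi(y-mx))+\cos(\pi x)\cos(\pi y)\big].
\]
For every $p\ge1$:
\begin{enumerate}
\item each case of Theorem~\ref{main} occurs for some $\theta\in(0,\theta_1]$;
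\item on the parameter interval $[\theta_1/2,\theta_1]$, the distance $\bAW_p$ induces the usual topology and $\bKR_p$ induces the discrete topology.
\end{enumerate}
\end{corollary}

\subsection{Literature}

The closest earlier work is \cite{BPP}. The two distances were already compared in \cite[Section 7]{BBEP}. They coincide under the monotone regression condition of R\"uschendorf \cite{Ru}, and Gunasingam and Wong \cite{GW} compare them for Gaussian laws. Sharp dependence on the horizon is known for a different pair of distances, total variation and its adapted version \cite{AHP}. Transport costs per time step go back to Ornstein's $\bar d$-distance and its extension in \cite{GNS}.

Our tools come from random dynamical systems. The test functions $h_s(x)|x-y|^s$ and $\log|x-y|+\varphi(x)$ used below, and the idea of building sub- and supermartingales from them, are due to Baxendale and Stroock \cite{BS}. Goverse, Homburg and Lamb \cite{GHL} developed this method for random circle maps without critical points. They describe two orbits of the \emph{same} random system according to the sign of $\chi$. The equation $r(\kappa)=1$ determines the tail exponent of random affine recursions \cite{Ke,Go}. The resulting power laws for the response to weak noise or to a parameter mismatch are known in physics from model calculations and simulations \cite{Pi,Na}.

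What we add is the reduction of the comparison of $\KR_p$ and $\AW_p$ to a control problem for two orbits, and matching bounds for this problem over all adapted controls. The controls must preserve the transition kernel. This cancels their first-order effect and produces the exponent $1/\min(p,2)$.

\subsection{Organisation of the paper}

Section~\ref{prep} contains the reduction and the estimates for a single time step. Sections~\ref{upper} and~\ref{lower} prove the two halves of Theorem~\ref{main}. Section~\ref{conseq} proves the other results. The appendix verifies \eqref{nd} for analytic kernels.

\section{Preparations}\label{prep}

\subsection{Setting and notation}

From now on $q$ is as in Theorem~\ref{main}, $\delta$ is small and $J=\log(1/\delta)$. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, never depend on $N$ or $\delta$. They are uniform for exponents $s$ in compact subsets of $(0,\infty)$.

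The map $(x,u)\mapsto f_u(x)$ is $C^2$. With $z=f_u(x)$ we have $\partial_uf_u(x)=1/q(x,z)$ and $f_u'(x)=-\partial_xF(x,z)/q(x,z)$. Since $|\partial_xF(x,z)|\le Cz\le Cu$,
\begin{equation}\label{basic}
\partial_uf_u(x)\asymp1,\qquad |f_u(x)-f_u(y)|\le Cu|x-y| .
\end{equation}
Fatou's lemma and Jensen's inequality applied to \eqref{nd} give
\begin{equation}\label{neg}
\int_0^1|f_u'(x)|^{-\gamma}du\le C,\qquad\int_0^1|f_u(x)-f_u(y)|^sdu\ge c^s|x-y|^s\quad(s\ge0).
\end{equation}
Let $P$ be the transition operator. Since $q\ge c$, it strictly contracts the oscillation of bounded functions. The function $\bar g(x)=\int\log|f_u'(x)|\,du$ is bounded, hence so is $\varphi=\sum_{n\ge0}(P^n\bar g-\chi)$. For every $x$,
\[
\xi_0(x,u)=\log|f_u'(x)|+\varphi(f_u(x))-\varphi(x)
\]
has mean $\chi$ with respect to $du$.

\subsection{The moment Lyapunov function}

\begin{lemma}\label{spectral}
\begin{enumerate}
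\item[(a)] There is $h_s\in C(I)$ with $L_sh_s=r(s)h_s$ and $c\le h_s\le1$. For $s\ge1$ it is $C$-Lipschitz.
\item[(b)] The function $\log r$ is convex, and $\kappa>0$ if and only if $\chi<0$. We have $r<1$ on $(0,\kappa)$ and $r>1$ on $(\kappa,\infty)$. If $0<\kappa<\infty$, then $|r(s)-1|\asymp|s-\kappa|$ near $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a=|\partial_xF|/q$. The kernel $a^sq$ of $L_s$ is continuous. By \eqref{neg}, the set $\{y:a(x,y)<t\}$ has measure at most $Ct^\gamma$ for each $x$. So $L_s$ is compact and maps non-zero non-negative functions to strictly positive ones. By the Krein--Rutman theorem, the spectral radius of such an operator is an eigenvalue with a strictly positive eigenfunction. Normalise it by $\max h_s=1$.

Evaluating the eigenvalue equation at a minimum of $h_s$ gives $r(s)\ge\min L_s1\ge c$. Evaluating it at a maximum gives $r(s)\le C\int h_s$. Thus $r(s)\asymp1$ and $\int h_s\ge c$. For a small fixed $t$ we get $r(s)h_s(x)\ge ct^s(\int h_s-Ct^\gamma)\ge c$. For $s\ge1$ the kernel is Lipschitz in $x$, and hence so is $h_s$.

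(b) By (a), $r(s)=\lim_n(L_s^ng(x_0))^{1/n}$ for every measurable $g\asymp1$. Taking $g=1$, H\"older's inequality shows that $\log r$ is convex. Taking $g=e^{s\varphi}$ shows that $r(s)$ lies between the infimum and the supremum over $x$ of $\int e^{s\xi_0(x,u)}du$. By \eqref{basic} and \eqref{neg}, $\xi_0$ is bounded above, has bounded second moment, and is at most $-1$ for $u\le c$. Therefore
\[
r(s)\ge1+s\chi+c(e^{-s}-1+s)\quad(s>0),\qquad r(s)\le1+s\chi+Cs^2\quad(0<s\le1),
\]
with $c,C$ independent of $s$. If $\chi\ge0$, then $r>1$ everywhere. If $\chi<0$, then $r(0+)=1$ and $r(s)<1$ for small $s$. The remaining claims follow from convexity.
\end{proof}

\subsection{Reduction to pairs of orbits}

\begin{definition}
Let $(\F_k)$ be a filtration, and let $U_k$ be uniform, $\F_k$-measurable and independent of $\F_{k-1}$. A \emph{pair} consists of the process $X_k=f_{U_k}(X_{k-1})$ and an adapted $I$-valued process $Y$, with $X_0=Y_0=x_0$. We put
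\[
Z_k=f_{U_k}(Y_{k-1}),\qquad d_k=|X_k-Y_k|,\qquad e_k=|Y_k-Z_k| .
\]
The pair is \emph{balanced} if, given $\F_{k-1}$, the variable $Y_k$ has density $q(Y_{k-1},\cdot)$ for each $k$.
\end{definition}

When discussing step $k$ we write $d=d_{k-1}$, $e=e_k$ and $\E_k=\E[\,\cdot\,|\F_{k-1}]$. For a point $(x,y)\in I^2$ we also write $d=|x-y|$. Brackets denote the average $\frac1N\sum_{k=1}^N\E$ over the steps. For example, $\av{de}=\frac1N\sum_k\E[d_{k-1}e_k]$. We set $\|d\|_s=\av{d^s}^{1/s}$, and likewise for $e$.

\begin{lemma}\label{reduction}
\begin{enumerate}
\item[(a)] For each $\nu\in\mathcal P_p(\R^N)$ there is a balanced pair with
\[
\|e\|_p\le2\bAW_p(\mu_N,\nu),\qquad\bKR_p(\mu_N,\nu)\le C\|d\|_p+\bAW_p(\mu_N,\nu).
\]
\item[(b)] For each balanced pair in the filtration generated by $U$ there is $\nu\in\mathcal P(I^N)$ with
\[
\bAW_p(\mu_N,\nu)\le\|e\|_p,\qquad\bKR_p(\mu_N,\nu)\ge c\|d\|_p .
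\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ be an optimal bicausal coupling of $\nu$ and $\mu_N$. Using further independent randomness at each step, draw $Y_k$ from the conditional law under $\pi$ given $Q^\nu_1,\dots,Q^\nu_k$ and $Y_1,\dots,Y_{k-1}$. By bicausality, the law of $(Q_k^\nu,Y_k)$ given $\F_{k-1}$ is the $k$-th kernel of $\pi$. So $(Q^\nu,Y)\sim\pi$ and the pair is balanced.

Given $\F_{k-1}$, $(Q_k^\nu,Z_k)$ is the monotone coupling of the same two marginals. Hence $\E_k|Q_k^\nu-Z_k|^p\le\E_k|Q_k^\nu-Y_k|^p$. Both claims now follow from the triangle inequality and $|X_k-Z_k|\le Cd_{k-1}$.

(b) Let $\nu$ be the law of $(Z_1,\dots,Z_N)$. The variable $Z_k$ is a function of $U_1,\dots,U_k$ that is strictly increasing in $U_k$. So $Z$ generates the same filtration as $U$, and $Z=Q^\nu$. The bound on $\bKR_p$ follows from \eqref{neg}. Given $\F_{k-1}$, the variables $Y_k$ and $Z_k$ have the conditional laws prescribed by $\mu_N$ and $\nu$. So the law of $(Y,Z)$ is bicausal, which bounds $\bAW_p$.
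\end{proof}

Our balanced pairs will be built from two kinds of steps. A \emph{synchronous step} is $Y_k=Z_k$. For $\varepsilon\in(0,1]$, cut $[0,1)$ into $2\lceil1/(2\varepsilon)\rceil$ equal intervals. Let $S_\varepsilon$ exchange the first with the second, the third with the fourth, and so on, by translation. An \emph{$\varepsilon$-kick} is the step $Y_k=f_{S_\varepsilon(U_k)}(Y_{k-1})$, where $\varepsilon$ may be $\F_{k-1}$-measurable. It is balanced because $S_\varepsilon$ preserves Lebesgue measure. Since $\varepsilon/3\le|S_\varepsilon(u)-u|\le\varepsilon$, it has $e_k\asymp\varepsilon$ by \eqref{basic}.

\subsection{Estimates for one step}

For a function $G$ on $I^2$ put
\[
TG(x,y)=\int_0^1G(f_u(x),f_u(y))\,du,\qquad\Delta G=\E_kG(X_k,Y_k)-G(X_{k-1},Y_{k-1}).
\]
If $G\ge0$ is bounded and vanishes on the diagonal, then telescoping gives
\begin{equation}\label{tele}
0\le\av{\Delta G}\le\sup G/N .
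\end{equation}
Let $V_s(x,y)=h_s(x)|x-y|^s$.

\begin{lemma}\label{step}
Consider a step with $d>0$ and, conditionally almost surely, $e\le\delta\le d$. Here $\delta=0$ is allowed.
\begin{enumerate}
\item[(a)] For $0<\tau\le s\wedge1$ we have $\Delta V_s=\big(r(s)-1+O((d+\delta/d)^\tau)\big)V_s$.
\item[(b)] The variable $\xi=\log\frac{d_k\vee\delta}d+\varphi(X_k)-\varphi(X_{k-1})$ satisfies
\[
|\E_k\xi-\chi|\le C(d+\delta/d)^\gamma,\qquad\E_k\xi^2\le C .
\]
If $\delta/d\le c$, then $\xi\le-1$ on $\{U_k\le c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=|f'_{U_k}(X_{k-1})|$ and $\tilde a=(d_k\vee\delta)/d$. By Taylor's formula, both $d_k/d$ and $\tilde a$ are bounded and differ from $a$ by at most $Cd+\delta/d$. As $\E_k[a^sh_s(X_k)]=r(s)h_s(X_{k-1})$, this proves (a).

Next, $|X_k-Z_k|/(2d)\le\tilde a\le CU_k+\delta/d$. So $\E_k\tilde a^{-\gamma}\le C$ by \eqref{nd}, and the last two claims of (b) follow. For the first claim, compare $\xi$ with $\xi_0(X_{k-1},U_k)$ using
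$|\log\tilde a-\log a|\le\gamma^{-1}|\tilde a-a|^\gamma(\tilde a^{-\gamma}+a^{-\gamma})$.
\end{proof}

The case $\delta=0$ describes the operator $T$. For a general step we have $\Delta V_s=TV_s-V_s+\Gamma_s$, where
\[
\Gamma_s=\E_k[V_s(X_k,Y_k)-V_s(X_k,Z_k)] .
\]

\begin{lemma}\label{gain}
\begin{enumerate}
\item[(a)] For every pair, $\Gamma_s\le C\,\E_k[e^s+\one_{s>1}d^{s-1}e]$.
\item[(b)] For a balanced pair, $\Gamma_s\le C\,\E_k[e^s+\one_{s>2}d^{s-2}e^2]$.
\item[(c)] For an $\varepsilon$-kick and $s\ge2$, $\Gamma_s\ge c(\varepsilon^s+d^{s-2}\varepsilon^2)-Cd^{s-1}\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|X_k-Z_k|\le Cd$, by subadditivity if $s\le1$ and by the mean value theorem otherwise. It contains (b) for $s\le1$.

Let $s>1$, condition on $\F_{k-1}$, and write $(x,y)=(X_{k-1},Y_{k-1})$. Then $Z_k-X_k=D(Z_k)$, where $D(f_u(y))=f_u(y)-f_u(x)$. Since $f$ is $C^2$ and $\partial_uf\asymp1$, we have $|D|+|D'|\le Cd$. Write
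\[
V_s(X_k,Y_k)-V_s(X_k,Z_k)=g(Z_k)(Y_k-Z_k)+R,
\]
where $g(z)=s\,h_s(z-D(z))\,|D(z)|^{s-1}\operatorname{sgn}D(z)$. The standard bounds for the Taylor remainder of $|\cdot|^s$ give
\[
0\le R\le Ce^s\quad(s\le2),\qquad R\asymp e^s+|X_k-Z_k|^{s-2}e^2\quad(s\ge2).
\]
Moreover $|g(z)-g(z')|\le Cd^{s-1}|z-z'|^{(s-1)\wedge1}$. Let $G$ be a primitive of $g$. In a balanced pair $Y_k$ and $Z_k$ have the same conditional law, so $\E_k[G(Y_k)-G(Z_k)]=0$. Consequently
\[
\big|\E_k[g(Z_k)(Y_k-Z_k)]\big|=\Big|\E_k\int_{Z_k}^{Y_k}\big(g(z)-g(Z_k)\big)\,dz\Big|\le Cd^{s-1}\E_ke^{s\wedge2}.
\]
This proves (b). With \eqref{neg} it also proves (c).
\end{proof}

\section{Upper bounds that are uniform in the horizon}\label{upper}

The function $V_s$ is an approximate eigenfunction of $T$ only near the diagonal. We compose it with a concave function, which absorbs the error and also controls large distances.

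\begin{proposition}\label{master}
Fix $0<s_0\le s_1$ and $0<\alpha\le1\wedge s_1^{-1}$. For $s\in[s_0,s_1]$ and $t=(1+\alpha)s$, every pair satisfies
\[
\av{d^t}+(1-r(s))_+\av{d^s}\lesssim(r(s)-1)_+\av{d^s}+\av{(\Gamma_s)_+}+\av{e^s}.
\]
\end{proposition}

\begin{proof}
Write $r=r(s)$. Let $\psi(v)=\int_0^v(1-w^\alpha)_+\,dw$ and $W=\psi(V_s/\eta)$, with $\eta>0$ to be chosen. Fix $(x,y)$ and put $v=V_s(x,y)/\eta$ and $v_u=V_s(f_u(x),f_u(y))/\eta$. By \eqref{basic}, $v_u\le Cu^sv$.

Suppose $v\le1$. Lemma~\ref{step}(a) with $\tau=\alpha s$ gives $\int v_u\,du\le rv+C\eta^\alpha v^{1+\alpha}$. The quantity $\psi(v_u)-\psi(v)-\psi'(v)(v_u-v)$ is never positive. For $u\le c$ we have $v_u\le v/2$, and then it is at most $-\int_{v/2}^v(v^\alpha-w^\alpha)\,dw=-cv^{1+\alpha}$. These constants do not depend on $\eta$. We can therefore fix $\eta$ so small that
\begin{equation}\label{Wdrift}
TW-W\le(r-1)(1-v^\alpha)v-cv^{1+\alpha}\qquad(v\le1).
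\end{equation}
If $v>1$, then $W$ takes its maximal value, and $v_u\le\frac12$ for $u\le c\eta^{1/s}$. So $TW-W\le-c$ in this case. Since $v=(1-v^\alpha)v+v^{1+\alpha}$, we have in both cases
\[
TW-W\le-cd^t-c(1-r)_+d^s+C(r-1)_+d^s .
\]

Write $W=V_s/\eta-R$. For fixed $x$, $R$ is a function of $d$ with derivative in $[0,Cd^{t-1}]$. Hence, for every $\varepsilon>0$,
\[
|R(X_k,Y_k)-R(X_k,Z_k)|\le C\big|d_k^t-|X_k-Z_k|^t\big|\le\varepsilon d^t+C_\varepsilon e^t .
\]
Thus $\Delta W\le TW-W+\Gamma_s/\eta+\varepsilon d^t+C_\varepsilon\E_ke^s$. Choose $\varepsilon$ small and use $\av{\Delta W}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, upper bounds]
By Lemma~\ref{reduction}(a) it suffices to bound $\|d\|_p$ for balanced pairs with $\|e\|_p\le2\delta$. For $\chi>0$ we use $d\le1$.

If $s\le p$ and $s<\kappa$, then Proposition~\ref{master}, Lemma~\ref{gain}(b) and H\"older's inequality give
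$(1-r(s))\|d\|_s^s\lesssim\delta^s+\one_{s>2}\|d\|_s^{s-2}\delta^2$. Hence
\begin{equation}\label{sub}
\|d\|_s\lesssim(1-r(s))^{-1/(s\wedge2)}\,\delta .
\end{equation}

\emph{The case $\kappa>p$.} Take $s=p$ in \eqref{sub}.

\emph{The case $\kappa=p$.} Take $s=p-1/J$. Then $1-r(s)\asymp1/J$ and $\delta^s\asymp\delta^p$, so $\av{d^p}\le\av{d^s}\lesssim J^{p/(p\wedge2)}\delta^p$.

\emph{The case $0<\kappa<p$.} Apply Proposition~\ref{master} with $s=\kappa$ and $\alpha$ so small that $t\le p$. This gives
\[
\av{d^p}\lesssim\delta^\kappa+\one_{\kappa>2}\av{d^{\kappa-2}e^2}.
\]
If $\kappa>2$, put $s'=(\kappa-2)p/(p-2)$, which is less than $\kappa$. The last term is at most $\|d\|_{s'}^{\kappa-2}\|e\|_p^2\lesssim\delta^\kappa$ by \eqref{sub}.

\emph{The case $\chi=0$.} Off the diagonal put
\[
\ell=\log(d/\eta)+\varphi(x),\qquad\Psi=-\int_\ell^\infty(1-e^{\gamma w})_+\,dw .
\]
As a function of $\ell$, $\Psi$ is concave and $1$-Lipschitz, and $\ell\wedge0\le\Psi\le(\ell+1/\gamma)\wedge0$. In a synchronous step the increment of $\ell$ is the variable $\xi$ of Lemma~\ref{step}(b), taken with $\delta=0$.

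If $\ell\le0$, then $|\E_k\xi|\le C\eta^\gamma e^{\gamma\ell}$, while concavity gains $ce^{\gamma\ell}$ on $\{\xi\le-1\}$. Fix $\eta$ so small that the gain dominates. If $\ell>0$, then $\Psi$ is maximal, and by \eqref{basic} the next value of $\ell$ is below $-1$ with probability at least $c$. In both cases $T\Psi-\Psi\le-cd^\gamma$.

Let $W=(\Psi+J/2)_+^2/J$, with $W=0$ on the diagonal. From $(v+w)_+^2\le v_+^2+2v_+w+w^2$ and $\E_k\xi^2\le C$ we get
\[
TW-W\le-cd^\gamma(\Psi+J/2)_+/J+C/J\le-c'd^\gamma+C'/J .
\]
The second inequality holds because $\Psi<-J/4$ forces $d\le C\delta^{1/4}$. The function $W$ vanishes for $d\le c\sqrt\delta$, and its derivative in $d$ is at most $1/d$. So it is $C\delta^{-1/2}$-Lipschitz in $y$. Now \eqref{tele} gives
\[
\av{d^p}\le\av{d^\gamma}\lesssim1/J+\delta^{-1/2}\av e\lesssim1/J.\qedhere
\]
\end{proof}

\section{The upper bounds are attained}\label{lower}

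\subsection{Amplification of small errors}

We show that a pair which is often at distance $K\delta$ must also spend a definite fraction of the time at large distances.

\begin{proposition}\label{amplify}
Let $\kappa\le p$. There is $K\ge1$, depending only on $q$, with the following property. Fix $M,c_0>0$ and let $\delta$ be small enough. Suppose that a pair, defined for all $k\in\N$, satisfies
\[
e_k\le M\delta,\qquad e_k\le\delta\ \text{ on }\{d_{k-1}\ge\delta\},\qquad\liminf_N\av{\one_{d\ge K\delta}}\ge c_0 .
\]
Then, with a constant depending only on $q,p,M,c_0$,
\[
\liminf_N\av{d^p}\gtrsim
\begin{cases}
J\delta^p&\text{if }\kappa=p,\\
\delta^\kappa&\text{if }0<\kappa<p,\\
1/J&\text{if }\chi=0,\\
1&\text{if }\chi>0.
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\Theta$ be $\delta^\kappa$, $1/J$ or $1$ according as $\chi<0$, $\chi=0$ or $\chi>0$.

\emph{Step 1.} We find $t>\kappa$ and a bounded $G\ge0$, vanishing for $d\le\delta$, such that
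\begin{equation}\label{Gdrift}
\Delta G\ge c\,\Theta\one_{d\ge K\delta}-Cd^t .
\end{equation}
In each case $G$ involves a large constant $A$, and $K$ is chosen after $A$. Where $G=0$ we have $\Delta G\ge0$. Where $G>0$, Lemma~\ref{step} applies. In particular $A$ and $K$ do not depend on $M$.

If $\chi<0$, put $\tau=(\kappa\wedge1)/2$, $s=\kappa-\tau$, $t=\kappa+\tau$ and $G=(V_\kappa-A\delta^\tau V_s)_+$. Where $G>0$ we have $A\delta^\tau V_s\le d^\kappa$. So Lemma~\ref{step}(a) gives
\[
\Delta G\ge A\delta^\tau(1-r(s))V_s-Cd^\kappa(d+\delta/d)^\tau\ge(cA-C)\delta^\tau d^s-Cd^t,
\]
with $c,C$ independent of $A$. Take $A$ large, and then $K$ so large that $G>0$ for $d\ge K\delta$.

If $\chi\ge0$, put $t=\gamma$ and $w=\log\frac{d\vee\delta}\delta+\varphi(x)-A$. Where $w>0$ we have $\delta/d\le Ce^{-A-w}$, and the increment of $w$ is the variable $\xi$ of Lemma~\ref{step}(b). Choose $K$ so that $w\ge1$ for $d\ge K\delta$.

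For $\chi>0$ let $G=w_+$. Where $w>0$, we have $\Delta G\ge\E_k\xi\ge\chi/2-Cd^\gamma$ if $A$ is large.

For $\chi=0$ let $G=w_+^2/J$. If $w>0$, then $(w+\xi)_+^2-w^2-2w\xi$ is non-negative, and it is at least $w\wedge1$ when $\xi\le-1$. Hence
\[
J\Delta G\ge c(w\wedge1)-Cw\big(d^\gamma+e^{-\gamma(A+w)}\big)\ge\tfrac c2(w\wedge1)-CJd^\gamma
\]
for large $A$. This proves \eqref{Gdrift}. By \eqref{tele}, $\liminf_N\av{d^t}\gtrsim\Theta$.

\emph{Step 2.} We replace $t$ by any fixed $p'>0$. For every $\varepsilon>0$ we have $d_k^t\ge(1-\varepsilon)|X_k-Z_k|^t-C_\varepsilon e_k^t$. Since $r(t)>1$, Lemma~\ref{step}(a) applied to $T$ yields
\[
\Delta V_t\ge cd^t-Cd^{t+(t\wedge1)}-C\delta^t\ge\tfrac c2d^t-C'd^{p'}-C\delta^t .
\]
As $\delta^t=o(\Theta)$, Step 1 and \eqref{tele} give
\begin{equation}\label{allmoments}
\liminf_N\av{d^{p'}}\gtrsim\Theta .
\end{equation}
With $p'=p$ this settles all cases except $\kappa=p$.

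\emph{Step 3.} Let $\kappa=p$. We use Proposition~\ref{master} on $[\frac12,p+1]$ with $\alpha=1/(p+1)$, together with Lemma~\ref{gain}(a). The exponent $s=p-\frac12$ gives $\|d\|_{p-1/2}\lesssim\delta$. Now take $s=p+B/J\le p+\frac12$ for a constant $B>0$. Then $\av{(\Gamma_s)_+}\lesssim\delta^s+\delta\av{d^{s-1}}\lesssim\delta^s=e^{-B}\delta^p$. By \eqref{allmoments}, for large $N$,
\[
\delta^p\lesssim\av{d^{p+2}}\le\av{d^{(1+\alpha)s}}\lesssim\frac BJ\av{d^p}+e^{-B}\delta^p .
\]
The implied constants do not depend on $B$. Choosing $B$ large gives $\av{d^p}\gtrsim J\delta^p$.
\end{proof}

\subsection{Construction of extremal laws}

\begin{proof}[Proof of Theorem~\ref{main}, lower bounds]
The process $(1-\delta)X$ is a quantile process. Its law $\nu$ satisfies $\bAW_p(\mu_N,\nu)\le\bKR_p(\mu_N,\nu)\in[c\delta,\delta]$. This settles the case $\kappa>p$.

Let $\kappa\le p$. Use an $M\delta$-kick when $d<\delta$, and a synchronous step otherwise. After a kick, $d_k\ge e_k-C\delta\ge K\delta$ if the constant $M$ is large. If $\delta\le d<K\delta$ and $U_k\le c/K$, then $d_k<\delta$ by \eqref{basic}, so a kick follows. Thus among any three consecutive times the distance reaches $K\delta$ with probability at least $c/K$. Proposition~\ref{amplify} applies, and $\|e\|_p\lesssim\delta$. After rescaling $\delta$ by a constant, Lemma~\ref{reduction}(b) gives all remaining lower bounds, except when $\kappa=p>2$.

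In that case it is better to kick at every scale. Let $A\ge1\vee(p-2)^{-1}$ be a large constant and put
\[
\bar d=d\vee\delta,\qquad\ell=\log(\bar d/\delta),\qquad\varepsilon=\bar d\,\sqrt{A/(A+\ell)}\in[\delta,1].
\]
Use an $\varepsilon$-kick at every step. For $s=p-\beta$ with $0<\beta\le1/A$, Lemmas~\ref{spectral}(b), \ref{step}(a) and \ref{gain}(c), together with \eqref{tele}, give
\[
\frac1N\ge\av{\Delta V_s}\ge\Big\langle\bar d^{\,s}\Big(\frac{cA}{A+\ell}-C\beta-C\bar d\Big)\Big\rangle,
\]
with $c,C$ independent of $A$. Put $\sigma=p/2-1>0$. Multiply by $\beta^{\sigma-1}\delta^\beta$ and integrate over $0<\beta<1/A$. We have $\delta^\beta\bar d^{\,s}=\bar d^{\,p}e^{-\beta\ell}$, and
\[
\int_0^{1/A}\beta^{j-1}e^{-\beta\ell}\,d\beta\asymp(A+\ell)^{-j}\qquad(j=\sigma,\ \sigma+1)
\]
uniformly in $A$ and $\ell$. Therefore
\[
(cA-C)\big\langle\bar d^{\,p}(A+\ell)^{-p/2}\big\rangle\le C\big\langle\bar d^{\,p+1}(A+\ell)^{-\sigma}\big\rangle+C/N .
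\]
Fix $A$ with $cA>C$. The left side is then comparable to $\av{e^p}$. Treating $\bar d\ge\sqrt\delta$ and $\bar d<\sqrt\delta$ separately shows that $\bar d^{1/2}(A+\ell)^{-\sigma}\lesssim J^{-\sigma}$. By Proposition~\ref{master} with $s=p$ and $t=p+\frac12$, and by Lemma~\ref{gain}(b),
\[
\|e\|_p^p\lesssim J^{-\sigma}\big(\av{d^{p+1/2}}+\delta^p\big)+\frac1N\lesssim J^{-\sigma}\big(\|d\|_p^{p-2}\|e\|_p^2+\|e\|_p^p+\delta^p\big)+\frac1N .
\]
Since $\|e\|_p\gtrsim\delta$, the last three terms can be absorbed for small $\delta$ and large $N$. We obtain $\|d\|_p\gtrsim\sqrt J\,\|e\|_p$.

If $\|e\|_p>\delta$, append synchronous steps until the horizon is $\lceil N\|e\|_p^p/\delta^p\rceil$. This does not decrease the ratio $\|d\|_p/\|e\|_p$. In either case we now have $c\delta\le\|e\|_p\le\delta$, and Lemma~\ref{reduction}(b) gives $\Omega_p(\delta)\gtrsim\delta\sqrt J$.
\end{proof}

\section{Consequences}\label{conseq}

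\subsection{Growth of the Lipschitz constant}

\begin{proof}[Proof of Proposition~\ref{constant}]
We have $\sup_NC_N=\sup_{\delta>0}\Omega_p(\delta)/\delta$, and $\Omega_p(\delta)\le C+\delta$ by Lemma~\ref{reduction}(a). So the first claim follows from Theorem~\ref{main}.

Let $r=r(p)>1$, and take $W$ from the proof of Proposition~\ref{master} with $s=p$. Then $W\asymp d^p$, and $W^{1/p}$ is Lipschitz in $y$. Since $\psi'(v)v\le\psi(v)$, \eqref{Wdrift} gives $TW\le rW$ for $v\le1$, and this is trivial for $v>1$. By Minkowski's inequality, $w_k=(\E W(X_k,Y_k))^{1/p}$ satisfies
\[
w_k\le r^{1/p}w_{k-1}+C(\E e_k^p)^{1/p}.
\]
Young's convolution inequality yields $\|d\|_p\lesssim r^{N/p}\|e\|_p$ for every pair. Lemma~\ref{reduction}(a) then gives $C_N\lesssim r^{N/p}$.

Conversely, fix $N\ge2$. Use an $\varepsilon$-kick at step $1$ and synchronous steps afterwards. Then $d_1=e_1$ and $d_k\le C^k\varepsilon$. As $\varepsilon\to0$, Lemma~\ref{step}(a) gives
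\[
\E V_p(X_{N-1},Y_{N-1})=(r^{N-2}+o(1))\,\E V_p(X_1,Y_1).
\]
Hence $\|d\|_p\gtrsim r^{N/p}\|e\|_p$ for small $\varepsilon$, and Lemma~\ref{reduction}(b) applies.
\end{proof}

\subsection{Smooth perturbations}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Couple the two chains maximally at each step. This coupling is bicausal. As the densities are bounded below, the probabilities $a_k$ of disagreement at time $k$ satisfy $a_k\le(1-c)a_{k-1}+C|\theta|$. So $\bAW_1(\mu,\mu^\theta)\lesssim|\theta|$. Both chains have stationary density $\rho$. Hence the long-run means of the Lipschitz function $b(x_{k-1},x_k)$ differ by $|\theta|\iint b(x,y)^2\rho(x)\,dx\,dy$, which gives $\bAW_1(\mu,\mu^\theta)\gtrsim|\theta|$. These two bounds hold on any range of $\theta$ where $q+\theta b\ge c$.

The upper bound on $\bKR_1$ now follows from Theorem~\ref{main}. If $\kappa>1$, the lower bound follows from $\bKR_1\ge\bAW_1$.

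Let $\kappa\le1$. Let $f_u^\theta$ be the quantile maps of $q+\theta b$ and put $Y_k=f^\theta_{U_k}(Y_{k-1})$. The pair $(X,Y)$ is the Knothe--Rosenblatt coupling, and $e_k\le\delta:=C|\theta|$. It remains to verify the last hypothesis of Proposition~\ref{amplify}.

Put $\bar b(x,y)=\int_0^yb(x,z)\,dz$. While $D_k=(Y_k-X_k)/\theta$ stays bounded, Taylor's formula shows that $(X_k,D_k)$ evolves, up to errors $O(\theta)$, by the maps
\[
\Phi_u(x,D)=\Big(y,\ -\frac{\partial_xF(x,y)D+\bar b(x,y)}{q(x,y)}\Big),\qquad y=f_u(x),\quad u\in I .
\]
We claim that no point of $I\times\R$ has a bounded orbit under the semigroup generated by these maps.

Let $\mathcal S$ be the set of points with bounded orbit. It is mapped into itself by each $\Phi_u$. Since $r(2)>1$, the derivatives $(f_{u_n}\circ\dots\circ f_{u_1})'(x)$ are unbounded for every $x$. So $\mathcal S$ contains at most one point over each $x$. If $\mathcal S$ contains a point $(x_*,D_*)$, then it equals $\{\Phi_u(x_*,D_*):u\in I\}$, which is the graph of a $C^1$ function $g$ on $I$. Invariance means that
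\begin{equation}\label{cob}
g(y)q(x,y)=-\partial_xF(x,y)g(x)-\bar b(x,y)\qquad\text{for all }x,y\in I .
\end{equation}
In particular $g(0)=g(1)=0$. Put $w=g\rho$, integrate \eqref{cob} against $\rho(x)\,dx$, and integrate by parts. This gives $w(y)=\int F(x,y)w'(x)\,dx$, and so $w'(y)=\int q(x,y)w'(x)\,dx$. Thus $w'(x)\,dx$ is an invariant signed measure of total mass zero. It vanishes because $q\ge c$. Hence $g=0$, and \eqref{cob} gives $b\equiv0$, a contradiction. This proves the claim.

Put $K'=K\delta/|\theta|$, which does not depend on $\theta$. From each point of $I\times[-K',K']$, some finite sequence of maps $\Phi_u$ leads to $|D|>K'+1$. This is an open condition on the point and the sequence. By compactness there are $n$ and $c>0$ such that, from every such point, the random maps $\Phi_{U_k}$ lead to $|D|>K'+1$ within $n$ steps with probability at least $c$. For small $\theta$ it follows that
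\[
\mathbb P\Big(\max_{k\le j\le k+n}d_j\ge K\delta\Big)\ge c\qquad\text{for all }k .
\]
So Proposition~\ref{amplify} applies with $c_0=c/(n+1)$.
\end{proof}

\subsection{A curve of Markov chains with the discrete topology}

\begin{proof}[Proof of Corollary~\ref{discrete}]
The density $q_\theta$ is positive, analytic and doubly stochastic. As a function of $y$, $q_\theta(x,\cdot)-1$ has the coefficients $\theta\cos2\pi mx$, $\theta\sin2\pi mx$ and $\theta\cos\pi x$ with respect to three linearly independent functions. The third coefficient determines $x$, and the derivatives of the first two never vanish together. So Lemma~\ref{analytic} gives \eqref{nd}. A direct computation shows that
\[
\partial_xF_\theta(x,y)=\theta m\,\sin(\pi y)\Big(2\sin(\pi(y-2mx))-\frac{\sin\pi x}m\Big).
\]
As a function of $y$, the last factor has uniformly simple zeros. Therefore
\[
\chi(\theta)=\iint q_\theta\log\frac{|\partial_xF_\theta|}{q_\theta}\,dx\,dy=\log(\theta m)+O(1),
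\]
uniformly in $m\ge1$ and $\theta\in(0,\theta_1]$. For large $m$ we have $\chi>0$ on $[\theta_1/2,\theta_1]$.

(1) The function $\chi(\theta)$ is continuous. So is $\theta\mapsto r(p)$, because the kernels of $L_p$ for nearby parameters agree up to a factor uniformly close to $1$. As $\theta\to0$ we have $\chi\to-\infty$ and $r(p)\to0$, so $\kappa>p$ for small $\theta$. At the first zero of $\chi$ we have $r(p)>1$ by Lemma~\ref{spectral}. Just below this zero, $0<\kappa<p$. At some smaller parameter $r(p)=1$, that is, $\kappa=p$.

(2) For laws on $I^\N$ we have $\bAW_1\le\bAW_p\le\bAW_1^{1/p}$ and $\bKR_p\ge\bKR_1\ge\bAW_1$. By the first paragraph of the previous proof, the $\bAW_1$-distance between the chains with parameters $\theta$ and $\theta'$ is comparable to $|\theta-\theta'|$. So $\bAW_p$ induces the usual topology. Now fix $\theta\in[\theta_1/2,\theta_1]$. By Theorem~\ref{smooth} applied at $q_\theta$, the $\bKR_1$-distance is bounded away from zero for $\theta'\ne\theta$ near $\theta$. For the other $\theta'$ it is at least $c|\theta-\theta'|$. Hence every point is isolated.
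\end{proof}

\appendix
\section{Non-degeneracy of analytic kernels}

\begin{lemma}\label{analytic}
Let $q$ be a positive transition density that is real analytic on a neighbourhood of $I^2$. Suppose that the functions $q(x,\cdot)$, $x\in I$, are pairwise different and that no $\partial_xq(x,\cdot)$ vanishes identically. Then \eqref{nd} holds.
\end{lemma}

\begin{proof}
The function $H(x,y,z)=\int_0^1\partial_xF(y+t(x-y),z)\,dt$ is analytic. By assumption, $H(x,y,\cdot)\not\equiv0$ for every $(x,y)\in I^2$. So $I^3$ is covered by finitely many boxes, on each of which $|\partial_z^jH|\ge c$ for some $j\ge0$.

We use the sublevel set estimate \cite{CCW}: if $|g^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|g|\le t\}$ has measure at most $C_j(t/c)^{1/j}$. It gives $\sup_{x,y}\int_0^1|H(x,y,z)|^{-\gamma}dz<\infty$ for small $\gamma>0$. With $z=f_u(x)$ we have
\[
|x-y|\,|H(x,y,z)|=|F(y,f_u(y))-F(y,z)|\le C|f_u(y)-f_u(x)|
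\]
and $du=q(x,z)\,dz$. This proves \eqref{nd}.
\end{proof}

\end{document}
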